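\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tc}{\tilde{c}^*}

\title{Bounding the Excess Loss of Personalised Reward Models\\
with One Exponential Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preference data are collected from raters who each label several examples, so
the examples are not independent. Barreto et al.\ proved a probably
approximately correct (PAC) bound for reward models trained on such data, which
separates the variation within raters from the variation between them. We give
a shorter, self-contained proof. It estimates one exponential moment of the
excess loss and reads the bound off from it. No concentration inequality is
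quoted, no quadratic equation is solved, and no uniform convergence statement is
needed. The resulting bound is slightly stronger than the original. We also show
that, of the two definitions of the variance term given in the original paper,
only the one used in its proof makes the bound true in general. That is the
version we prove.
\end{abstract}

\section{Introduction}

A reward model is typically fitted to pairwise comparisons made by a pool of
human raters, and then used with people from outside that pool. How well it
serves them depends on both the number $m$ of raters and the number $n$ of
comparisons that each one provides.

These two numbers play different roles. Suppose, for example, that the loss of a
model is determined entirely by who the user is. A thousand comparisons from one
rater then say no more about the population loss than a single comparison does.
If instead the loss is distributed in the same way for all users, only the
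product $mn$ matters.

The main theorem of Barreto et al.~\cite[Proposition~2]{barreto} quantifies this
for empirical risk minimisation. Its proof first shows that the training loss is
close to the population loss, in both directions, for every classifier in the
class. It does so by quoting Bernstein's inequality, taking a union bound over a
cover, inverting the tail bound, and extending the result from the cover to the
class. The guarantee for the learned classifier is deduced afterwards.

In this paper we work with the excess loss of the learned classifier directly.
It is dominated by the largest of finitely many averages over raters, so its
exponential moment is at most a sum of products. A geometric series bounds each
factor, and taking logarithms gives the theorem. The ingredients are classical
and are credited in Section~\ref{sec:related}. Our contribution is to arrange
them into a proof of about half a page that loses nothing in the constants.

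\section{Background}
\label{sec:background}

We follow the notation of~\cite{barreto}. Let $\D$ be a distribution over tuples
$(h,x,y,y',z)$, made of a user, a context, two responses, and a label
$z\in\{0,1\}$ that records which response the user prefers. The dataset $S$ is
built from $m$ independent repetitions of the following experiment: draw a rater
$h_i$ from the marginal of $\D$, and then draw $n$ independent tuples
$e_{i1},\dots,e_{in}$ from $\D$ conditioned on $H=h_i$.

Let $\C$ be a set of classifiers, which may depend on the user. We write
$\ell_c(h,x,y,y',z):=\ell(c(h,x,y,y'),z)$ for the loss of $c\in\C$.
In~\cite{barreto}, $\ell$ is a logarithmic loss that has been clipped and
rescaled to lie in $[0,1]$. Our upper bounds hold for any loss with this range.
The \emph{generalisation loss} and the \emph{training loss} are
\[
L_\D(c):=\E_\D[\ell_c],\qquad
L_S(c):=\frac1{mn}\sum_{i=1}^m\sum_{j=1}^n\ell_c(e_{ij}).
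\]
Let $c^*$ and $\tc$ be their respective minimisers in $\C$. As
in~\cite{barreto}, we take these to exist, with $\tc$ chosen measurably. The
\emph{excess loss} is the random variable $R:=L_\D(\tc)-L_\D(c^*)$.

\paragraph{Covers and variances.}
For $\alpha\in[0,1]$, let $\C_\alpha$ be a smallest subset of $\C$ such that each
$c\in\C$ has some $c'\in\C_\alpha$ with $|\ell_c-\ell_{c'}|\le\alpha$
everywhere. Infima over $\alpha$ run over the values for which $\C_\alpha$ is
finite; these include $\alpha=1$. With $\V$ denoting variance, define
\begin{equation}
\label{eq:v}
v(c):=\frac1n\E[\V(\ell_c|H)]+\V(\E[\ell_c|H]),
\qquad v:=\sup_{c\in\C}v(c).
\end{equation}

\paragraph{The PAC bound.}
The theorem of Barreto et al.\ says that, for all $m,n\ge1$ and
$\delta\in(0,1]$, with probability at least $1-\delta$,
\begin{equation}
\label{eq:original}
R\le2\inf_\alpha\left[\frac1{3m}\left(g_\alpha+
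\sqrt{g_\alpha^2+18\,m\,g_\alpha v}\right)+2\alpha\right],
\qquad g_\alpha:=\ln\frac{2|\C_\alpha|}{\delta}.
\end{equation}
Here $v$ is the variance term as defined in their proof
\cite[Appendix~A.1]{barreto}. Their main text defines it differently, a point we
return to at the end of the next section.

\section{Excess-loss analysis}
\label{sec:analysis}

We now state our version of the bound. All proofs are collected in
Appendix~\ref{app:proofs}.

\begin{proposition}
\label{prop:main}
Let $m,n\ge1$ and $\delta\in(0,1]$, and set
$\gamma_\alpha:=\ln(|\C_\alpha|/\delta)$. With probability at least $1-\delta$,
\begin{equation}
\label{eq:main}
R\le2\inf_\alpha\left[\frac{\gamma_\alpha}{3m}
+\sqrt{\frac{2v\gamma_\alpha}{m}}+\alpha\right].
\end{equation}
\end{proposition}

Proposition~\ref{prop:main} implies~\eqref{eq:original}. Indeed, deleting
$g_\alpha^2$ from under the root in~\eqref{eq:original} turns the bracket into
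$g_\alpha/(3m)+\sqrt{2vg_\alpha/m}+2\alpha$, and $g_\alpha\ge\gamma_\alpha$.

\paragraph{Why the proof is shorter.}
Three choices account for the saving. First, we measure the loss of each
classifier relative to that of $c^*$. Only one direction of deviation then
matters, and the cover is used only at the point $\tc$. This dispenses with
uniform convergence and with the final comparison of the two minimisers. It also
halves the coefficient of $\alpha$ and removes the $2$ from the logarithm.

Second, we write the exponent of the moment as $\lambda=1/(s+1/3)$. The bound
then has the form $A+Bs+C/s$, whose infimum over $s>0$ is $A+2\sqrt{BC}$. There
is no tail probability to invert.

Third, we bound a quantile of $R$, which is a number that does not depend on the
data. We may therefore take infima over $s$ and $\alpha$ freely, whether or not
they are attained. The degenerate cases $v=0$ and $\gamma_\alpha=0$ need no
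separate treatment.

The argument does not pass through the bound for a single classifier
\cite[Proposition~1]{barreto}. That bound follows from the same computation, as
we show in Appendix~\ref{app:additional}.

\paragraph{Which variance?}
The main text of~\cite{barreto} selects a classifier $c^\dagger$ of largest
\emph{total} variance $\V(\ell_c)$, and states~\eqref{eq:original} with
$v(c^\dagger)$ in place of $v$. The two versions coincide whenever $c^\dagger$
also maximises $v(c)$, which is always so for $n=1$. For larger $n$, however,
the variance of $\ell_{c^\dagger}$ may lie entirely within raters and be
averaged away, while that of another classifier is not.

\begin{proposition}
\label{prop:example}
Let $\delta=0.01$. For all sufficiently large $m=n$, there are a distribution
$\D$ and a set of two classifiers for which~\eqref{eq:original}, with
$v(c^\dagger)$ in place of $v$, fails with probability greater than $\delta$.
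\end{proposition}

Definition~\eqref{eq:v} is thus the one under which the theorem should be read.
Proposition~\ref{prop:main} recovers everything that the original proof
establishes about $R$.

\paragraph{Limitations.}
Our improvements to the bound affect only its constants. We also do not avoid
the analytic idea behind Bernstein's inequality: the part of it that is needed
is the one-line estimate~\eqref{eq:moment}, which we prove in place.

\section{Related work}
\label{sec:related}

Earlier work bears on ours in two ways. The first concerns the problem. The
closest paper is that of Barreto et al.~\cite{barreto}, whose proof is the only
earlier proof of~\eqref{eq:original} known to us. We take from it the treatment
of each rater's data as one independent observation and the variance
decomposition~\eqref{eq:v}. Sampling in two stages, first tasks and then
examples, had already been analysed by Baxter~\cite{baxter}.

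The second concerns the technique. Comparing losses with those of $c^*$ is the
standard ``basic inequality'' of empirical risk minimisation (see, for example,
\cite[Theorem~1]{laan}). Mitchell and van de Geer~\cite{mitchell} combine it with
Bernstein's inequality to analyse selection from a finite set. The
estimate~\eqref{eq:moment} is the usual first step in proving that inequality,
and the optimised form with a linear and a square-root term appears in Birg\'e
and Massart~\cite{birge}. Bounding a maximum by a sum of exponentials is a
device commonly attributed to Pisier. Both tools are presented by Boucheron et
al.~\cite[Chapter~2]{boucheron}. Finally, the example behind
Proposition~\ref{prop:example} adapts to two-stage sampling a construction of
Maurer and Pontil~\cite{maurer}, who showed that empirical risk minimisation can
converge slowly even when the best hypothesis has zero variance.

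\section{Conclusion}

We have derived the PAC bound of Barreto et al., with slightly better constants,
from one exponential moment of the excess loss. Apart from a geometric series,
the proof uses only independence, the law of total variance, and Markov's
inequality. We have also shown that the variance term in the bound has to be
maximised over classifiers after averaging over each rater's examples.

\appendix

\section{Proofs and a further result}
\label{app:proofs}

\subsection{Proofs of the results in Section~\ref{sec:analysis}}

Each proposition is repeated before its proof.

\setcounter{proposition}{0}
\begin{proposition}
Let $m,n\ge1$ and $\delta\in(0,1]$, and set
$\gamma_\alpha:=\ln(|\C_\alpha|/\delta)$. With probability at least $1-\delta$,
\[
R\le2\inf_\alpha\left[\frac{\gamma_\alpha}{3m}
+\sqrt{\frac{2v\gamma_\alpha}{m}}+\alpha\right].
\]
\end{proposition}

\begin{proof}
For $c\in\C$ and $i=1,\dots,m$, let
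\[
U_i(c):=L_\D(c)-\frac1n\sum_{j=1}^n\ell_c(e_{ij}),
\qquad W_i(c):=\frac{U_i(c)-U_i(c^*)}2.
\]
Then $\E U_i(c)=0$ and $|U_i(c)|\le1$. The $n$ losses are i.i.d.\ given $h_i$,
so $\E U_i(c)^2=v(c)$ by the law of total variance. Hence, for fixed $c$, the
$W_i(c)$ are independent and centred, with $|W_i(c)|\le1$ and
$\E W_i(c)^2\le(v(c)+v(c^*))/2\le v$.

Fix $s>0$ and put $\lambda:=1/(s+1/3)$, so that $0<\lambda<3$ and
$1-\lambda/3=\lambda s$. For $k\ge2$ we have $\E W_i(c)^k\le v$ and
$k!\ge2\cdot3^{k-2}$, and therefore
\begin{equation}
\label{eq:moment}
\E e^{\lambda W_i(c)}
\le1+\frac{v\lambda^2}2\sum_{k\ge2}\Big(\frac\lambda3\Big)^{k-2}
=1+\frac{\lambda v}{2s}\le e^{\lambda v/(2s)}.
\end{equation}

Fix $\alpha$ with $\C_\alpha$ finite. If $c\in\C_\alpha$ covers $\tc$, then
$L_\D(c)\ge L_\D(\tc)-\alpha$ and
$L_S(c)\le L_S(\tc)+\alpha\le L_S(c^*)+\alpha$. So, for every dataset, some
$c\in\C_\alpha$ satisfies
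\begin{equation}
\label{eq:basic}
\frac2m\sum_{i=1}^mW_i(c)
=[L_\D(c)-L_\D(c^*)]-[L_S(c)-L_S(c^*)]\ge R-2\alpha.
\end{equation}

Let $q$ be a $(1-\delta)$-quantile of the bounded variable $R$, that is, a real
number with $\P(R\le q)\ge1-\delta$ and $\P(R\ge q)\ge\delta$. Applying in turn
Markov's inequality, \eqref{eq:basic} with independence, and~\eqref{eq:moment},
we get
\[
\delta\,e^{m\lambda(q/2-\alpha)}
\le\E e^{m\lambda(R/2-\alpha)}
\le\sum_{c\in\C_\alpha}\prod_{i=1}^m\E e^{\lambda W_i(c)}
\le|\C_\alpha|\,e^{m\lambda v/(2s)}.
\]
Taking logarithms and dividing by $m\lambda$ gives
\[
\frac q2\le\alpha+\frac{\gamma_\alpha}{3m}+\frac{\gamma_\alpha s}{m}+\frac v{2s}.
\]
The last two terms have infimum $\sqrt{2v\gamma_\alpha/m}$ over $s>0$. Since $q$
depends on neither $s$ nor $\alpha$, it is at most the claimed bound, and
$R\le q$ with probability at least $1-\delta$.
\end{proof}

\begin{proposition}
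Let $\delta=0.01$. For all sufficiently large $m=n$, there are a distribution
$\D$ and a set of two classifiers for which~\eqref{eq:original}, with
$v(c^\dagger)$ in place of $v$, fails with probability greater than $\delta$.
\end{proposition}

\begin{proof}
Let $m=n>100$. Take two users and two contexts, both labelled by $\{0,1\}$. Let
$H$ and $X$ be independent, with $\P(X=1)=1/2$ and
$\P(H=1)=p:=1/2+m^{-1/2}$. The responses are arbitrary and $Z=1$. For this label
the clipped logarithmic loss is $\ell(u,1)=\min\{1,-\ln(u)/M\}$, where $M>0$ is
the clipping level. Let $\C=\{a,b\}$, with $a(h,x,y,y'):=e^{-Mx}$ and
$b(h,x,y,y'):=e^{-Mh}$. Then $\ell_a=X$ and $\ell_b=H$.

Since $\V(\ell_a)=1/4>p(1-p)=\V(\ell_b)$, we have $c^\dagger=a$ and
$v(c^\dagger)=1/(4m)$. Also $|\C_\alpha|\le2$ for every $\alpha$, so
$g_\alpha\le\ln400<6$. With $v(c^\dagger)$ in place of $v$, the right-hand side
of~\eqref{eq:original} is thus at most
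\[
\frac2{3m}\left(6+\sqrt{36+27}\right)<\frac{10}m<\frac1{\sqrt m}.
\]
On the other hand, $c^*=a$, and $R=1/\sqrt m$ whenever $L_S(b)<L_S(a)$. To find
the probability of this event, write
\[
\sqrt m\,(L_S(b)-L_S(a))=1+\sqrt m\,(L_S(b)-p)-\sqrt m\,(L_S(a)-1/2).
\]
Here $L_S(b)$ is the mean of $m$ independent Bernoulli$(p)$ variables with
$p\to1/2$. By Lindeberg's central limit theorem, $\sqrt m\,(L_S(b)-p)$ converges
in distribution to a centred normal with variance $1/4$. Meanwhile $L_S(a)$ is
the mean of $m^2$ independent fair bits, so the last term is centred with
variance $1/(4m)\to0$. Hence $\P(L_S(b)<L_S(a))\to\Phi(-2)>0.02>\delta$, where
$\Phi$ is the standard normal distribution function.
\end{proof}

\subsection{A bound for a single classifier}
\label{app:additional}

The next result implies \cite[Proposition~1]{barreto}, whose bound is
$\big(g+\sqrt{g^2+18\,m\,g\,v(c)}\big)/(3m)$. As before, it suffices to delete
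$g^2$ from under the root.

\begin{proposition}
Let $c\in\C$, $m,n\ge1$ and $\delta\in(0,1]$, and set $g:=\ln(2/\delta)$. With
probability at least $1-\delta$,
\[
|L_\D(c)-L_S(c)|\le\frac g{3m}+\sqrt{\frac{2v(c)g}m}.
\]
\end{proposition}

\begin{proof}
The left-hand side equals $|\sum_iU_i(c)|/m$. Let $q$ be a
$(1-\delta)$-quantile of it. The derivation of~\eqref{eq:moment} applies to
$\pm U_i(c)$, with $v(c)$ in place of $v$. So, for $s>0$ and
$\lambda=1/(s+1/3)$,
\[
\delta\,e^{m\lambda q}
\le\E e^{\lambda\sum_iU_i(c)}+\E e^{-\lambda\sum_iU_i(c)}
\le2e^{m\lambda v(c)/(2s)}.
\]
Thus $q\le g/(3m)+gs/m+v(c)/(2s)$, and we take the infimum over $s$.
\end{proof}

\end{document}
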